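# Counter-Based Scheduling of Markov Traffic with Deadlines of $D$ Frames: The Optimal Worst-Case Efficiency Is $(D+1)/(2D)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-hop elastic and inelastic traffic in ad hoc networks whose arrivals and channels are driven by a finite Markov chain. Deficit counters are known to yield optimal scheduling when every packet expires in the frame in which it arrives. We determine what they can achieve when packets live for up to $D$ frames. On every interference graph, a randomized quadratic version of max-weight supports a fraction $(D+1)/(2D)$ of the inelastic rates of any causal policy, without scaling down the elastic rates and without knowing the chain. In the worst case over graphs and chains, no policy whose memory consists of finitely many counters with bounded increments supports a larger fraction. This holds for every $D$ and every frame length, even with unlimited computation. For channels that never fade, the optimal worst-case fraction still tends to $1/2$ as $D$ grows.

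## I. Introduction

A wireless network that carries only best-effort traffic can be controlled from its queue lengths. The max-weight rule [2] is throughput optimal and needs no model of the traffic. For packets with deadlines, Hou, Borkar and Kumar [3] introduced service deficits in place of queues. Jaramillo and Srikant [1] interpreted the deficits as Lagrange multipliers and obtained an optimal scheduler and congestion controller for mixed traffic on general interference graphs. These results, and their extension in [4], require that the arrivals of a frame be known when it starts and expire by the time it ends.

Much less is known when the lifetimes of packets overlap. For an access point with known statistics, the problem can be solved as a Markov decision process [5]. Deficit-based policies are instead measured by their *efficiency ratio*, the fraction of the capacity region that they are guaranteed to support. Largest-deficit-first has ratio at least $1/(1+\beta)$ at interference degree $\beta$ [6]. For Markov traffic, Tsanikidis and Ghaderi [7], [8] showed that max-weight has ratio $1/2$. By randomizing, they obtained $1-1/e$ in collocated networks with reliable channels, and $M/(2M-1)$ on a graph with $M$ maximal independent sets.

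The last bound is the best we know of for general graphs. Its advantage over $1/2$ can be exponentially small in the number of links, however short the deadlines are. The upper bounds in [6]–[8] concern particular algorithms, so they leave open whether a better use of deficits could recover the whole capacity region.

This paper finds the exact worst-case answer. Let

$$\rho_m=\frac{m+1}{2m},\qquad m=1,2,\ldots$$

For single-hop traffic with finite-state Markov inputs and lifetimes of at most $D$ frames, we prove three results.

1. We give a scheduler with efficiency ratio $\rho_D$ on every interference graph. The factor applies link by link, according to each link's own deadline, and does not apply to elastic rates. For $D=1$ the algorithm is that of [1]. For $D=2$ it raises the graph-independent guarantee from $1/2$ to $3/4$.
2. We show that no counter-based policy guarantees more than $\rho_D$ on all graphs, for any $D$ and any frame length. The class of policies includes the deficit-based schedulers of [1], [4], [6]–[8]. The bound uses ON/OFF channels and needs no complexity assumption.
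3. We show that with perfectly reliable channels the best worst-case ratio of such policies is at most $1/2+O(\log\log D/\log D)$. Thus the constant $1/2$ of [7], [8] cannot be improved uniformly over graphs and deadlines.

## II. Network Model

The links form a finite set $\mathcal L$ and are the vertices of an interference graph. The links that transmit in a slot must form an independent set. A frame consists of $T\ge1$ slots.

At the start of frame $k$, link $l$ receives $a_l(k)\le a_{max}$ inelastic packets. Each has a *lifetime* $m\le D_l$, revealed on arrival, and can be delivered in frames $k,\ldots,k+m-1$. We assume $D_l\le D$ for all $l$. During frame $k$, link $l$ can send $c_l(k)\in\{0,\ldots,c_{max}\}$ packets per slot. This number is known at the start of the frame, an assumption that is removed in Section VI.

The arrivals, lifetimes and channel state make up the *input* of the frame. The input is a function of the state $Z(k)$ of a finite irreducible Markov chain, which may be hidden and is not affected by the scheduler. We write $\lambda_l$ for the stationary mean of $a_l(k)$. Taking $D=1$ gives the deadline structure of [1]. Taking $T=1$ removes frames altogether, as in [6]–[8].

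A packet is *live* from its arrival until its deadline, and *pending* while it is live and undelivered. For a live packet $j$, let $l(j)$ be its link and $m_j(k)$ the number of frames it has left, counting frame $k$.

A schedule for frame $k$ selects an independent set for each slot and divides the capacity of the selected links between live packets and elastic traffic. We describe it by a vector $s$. The entry $s_j\in\{0,1\}$ indicates whether live packet $j$ is sent, and $s_{el}$ is the elastic service offered to link $l$. Sending a packet that was already delivered has no effect. The set $\mathcal S(k)$ of these vectors therefore depends only on the inputs. Its convex hull is $\mathcal S(k)_{\mathcal{CH}}$.

We denote by $I_{il}(k)$ the number of pending packets that link $l$ delivers in frame $k$, and by $I_{el}(k)$ its elastic service. Link $l$ tolerates a loss probability $p_l$, so it requires

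$$\liminf_{K\to\infty}\frac1K E\sum_{k=1}^K I_{il}(k)\ \ge\ \lambda_l(1-p_l).\tag{1}$$

If $\lambda_l>0$, the left side divided by $\lambda_l$ is the *delivery ratio* of the link.

An elastic rate $x_l\in[0,X_{max}]$ has utility $U_l(x_l)$. The function $U_l$ is concave and upper semicontinuous, and may equal $-\infty$ at zero. Purely inelastic traffic is the case $X_{max}=0$, $U_l=0$.

## III. Problem Formulation

A policy is *causal* if it uses only past and present inputs and its own coins. It may know the law of the chain and have unlimited memory. The *capacity region* $\mathcal C$ consists of the vectors $\mu=(\mu_{il},\mu_{el})_{l\in\mathcal L}\ge0$ for which some causal policy has

$$\liminf_{K\to\infty}\frac1K E\sum_{k\le K}I_{il}(k)\ge\mu_{il},\qquad \liminf_{K\to\infty}\frac1K E\sum_{k\le K}I_{el}(k)\ge\mu_{el}\qquad\text{for all }l.$$

Next we define the policies whose power we want to determine. Consider a policy with a state $M(k)$, which includes its buffers and starts from a fixed value. The schedule of frame $k$ and the state $M(k+1)$ are drawn from a distribution that depends arbitrarily on $k$, on $M(k)$ and on the input of frame $k$. A *growth function* is a nondecreasing function $g$ with $\log g(t)=o(t)$. We call the policy a *counter policy with growth $g$* if, from any value of $M(k)$, at most $g(t)$ values of $M(k+t)$ are reachable over all inputs and coin outcomes.

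Any fixed number of integer counters with bounded increments, together with any finite memory, gives a polynomial $g$. This covers queue lengths, deficits, empirical frequency counts and sliding windows of fixed length. Real-valued deficits that increase by $1-p_l$ per arrival also give a polynomial $g$.

A *counter algorithm* for a network assigns a counter policy to each vector $p$. For purely inelastic traffic, it *achieves efficiency ratio $\gamma$* if, for every input chain and every $p$, it meets (1) at all links whenever some $\mu\in\mathcal C$ satisfies

$$\lambda_l(1-p_l)<\gamma\mu_{il}\quad\text{for all $l$ with }\lambda_l(1-p_l)>0.$$

Take the supremum of the ratios achieved by counter algorithms on a network, and then the infimum over networks with parameters $D$ and $T$. We denote the result by $\gamma^*(D,T)$.

For mixed traffic we use the objective of [1], with given weights $w_l\ge0$. Our benchmark is

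$$F^*=\sup_{\mu,x}\ \sum_{l\in\mathcal L}\big[U_l(x_l)+w_l\rho_{D_l}\mu_{il}\big]\tag{2}$$

subject to

$$\mu\in\mathcal C,\qquad \rho_{D_l}\mu_{il}\ge\lambda_l(1-p_l),\qquad 0\le x_l\le\min\{\mu_{el},X_{max}\}\qquad\text{for all }l.$$

We call $(\mu,x)$ *feasible* if it satisfies these constraints and has a finite objective. Nothing is discounted for elastic flows, or for links with $D_l=1$.

## IV. Dynamic Algorithm and Its Convergence

### A. Scheduler and Congestion Controller

Fix $\epsilon>0$. The congestion controller and the counters are taken from [1]. In frame $k$, link $l$ computes

$$\tilde x_l(k)\in\mathop{\arg\max}_{0\le x_l\le X_{max}}\ \frac1\epsilon U_l(x_l)-q_l(k)x_l\tag{3}$$

and admits $\tilde a_{el}(k)$ elastic packets, obtained by unbiased random rounding of $\tilde x_l(k)$. It also draws a binomial variable $\tilde a_{il}(k)$ with parameters $a_l(k)$ and $1-p_l$. The deficits and queues start at zero and follow

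$$d_l(k+1)=[d_l(k)+\tilde a_{il}(k)-I_{il}(k)]^+,\qquad q_l(k+1)=[q_l(k)+\tilde a_{el}(k)-I_{el}(k)]^+.$$

The scheduler is different. Let $W_l(k)=w_l/\epsilon+d_l(k)$, and define

$$\phi_1(y)=y,\qquad \phi_m(y)=\rho_{m-1}\Big(y-\frac{y^2}2\Big)\quad\text{for }m\ge2.$$

The scheduler solves the concave quadratic program

$$y(k)\in\mathop{\arg\max}_{y\in\mathcal S(k)_{\mathcal{CH}}}\ \sum_{j\text{ pending}}W_{l(j)}(k)\,\phi_{m_j(k)}(y_j)+\sum_{l\in\mathcal L}q_l(k)\,y_{el}.\tag{4}$$

It then uses fresh coins to draw a schedule whose mean is $y(k)$. Its state consists of $d(k)$, $q(k)$ and a bounded list of live packets, so it is a counter policy.

A packet in its last frame has its full weight. Any other packet has a marginal weight that falls as its probability of being sent rises, which makes the scheduler spread its service. The coefficients are chosen so that, for $m\ge2$ and all $y$,

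$$y+\rho_{m-1}(1-y)^2\ \ge\ 1-\frac1{4\rho_{m-1}}\ =\ \rho_m.\tag{5}$$

Decreasing marginal weights are familiar from online allocation [10]. In particular, Feng and Niazadeh [11] use polynomial regularizers that depend on the number of remaining stages for fractional bipartite matching. Randomizing over schedules to serve deadline traffic was proposed in [7].

### B. Convergence Results

We state the results here and prove them in the appendices. The first step compares the algorithm with a scheduler that knows the future. A *reference schedule* is a sequence $s^\circ(k)\in\mathcal S(k)$ that sends no packet twice. It may depend on the whole path of $Z$ and on randomness independent of the algorithm's coins. We denote its service by $I^\circ_{il}(k)$ and $I^\circ_{el}(k)$.

**Lemma 1.** There is a constant $B_1$, independent of $\epsilon$, such that for every reference schedule and every $K$,

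$$E\sum_{k\le K}\sum_l\big[W_l(k)I_{il}(k)+q_l(k)I_{el}(k)\big]\ \ge\ E\sum_{k\le K}\sum_l\big[\rho_{D_l}W_l(k)I^\circ_{il}(k)+q_l(k)I^\circ_{el}(k)\big]-B_1K.\quad\diamond$$

Combining this with a drift argument of the kind used in [1], [9] gives the performance guarantee.

**Theorem 1.** Suppose that (2) has a feasible point. Then the algorithm (3)–(4) has the following properties.

(a) For a constant $B$ independent of $\epsilon$,

$$\liminf_{K\to\infty}\frac1K E\sum_{k\le K}\sum_l\big[U_l(\tilde x_l(k))+w_lI_{il}(k)\big]\ \ge\ F^*-B\epsilon.$$

(b) If some feasible point has $\rho_{D_l}\mu_{il}>\lambda_l(1-p_l)$, then link $l$ meets (1), and $\limsup_K\frac1K E\sum_{k\le K}d_l(k)=O(1+1/\epsilon)$.

(c) If some feasible point has $x_l<\mu_{el}$, then $\limsup_K\frac1K E\sum_{k\le K}q_l(k)=O(1+1/\epsilon)$. $\diamond$

Since $\rho_{D_l}\ge\rho_D$, part (b) has an immediate consequence.

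**Corollary 1.** The algorithm achieves efficiency ratio $(D+1)/(2D)$ on every network. $\diamond$

The program (4) need not be solved exactly. By a *max-weight computation* we mean maximizing a nonnegative linear function over $\mathcal S(k)$.

**Corollary 2.** For $0<\delta\le1$, Theorem 1 holds with $\mathcal C$ replaced by $\mathcal C/(1+\delta)$ for a scheduler that makes $O(1/\delta)$ max-weight computations per frame. This number does not depend on the network or on $D$. $\diamond$

## V. Limits of Counter Policies

The converse has two parts. We construct a short random input that defeats every policy that cannot predict it. We then embed it in a Markov chain that a causal policy can predict but a counter policy cannot.

An *episode of value $\gamma$* is a random input sequence for a fixed number $H$ of frames, together with link weights $\alpha_l\ge0$. It has finitely many realizations, and all its packets expire by its end. Giving each packet the weight of its link, we require the following.

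- (E1) In every realization the packets have total weight one.
- (E2) In every realization some sequence of schedules delivers all packets.
- (E3) Every causal policy delivers expected weight at most $\gamma$.

**Lemma 2.** Suppose that a network has an episode of value $\gamma$. For every $\delta>0$ and every growth function $g$, there is an input chain, formed by concatenating realizations of the episode, with two properties. Some causal policy has delivery ratio at least $1-\delta$ at every link with arrivals. Every counter policy with growth $g$ has delivery ratio at most $\gamma+\delta$ at some such link. $\diamond$

Only $g$ is fixed before the chain is chosen. The policy itself may be designed for that chain.

The episodes come from a covering game on a fixed graph.

**Lemma 3.** For all integers $n,\tau\ge1$ and every $\delta>0$ there exist a finite graph, a probability measure $\nu$ on its vertices, independent finite-valued random variables $\theta_1,\ldots,\theta_n$, and random vertex sets $O_1\supseteq\cdots\supseteq O_{n+1}=\emptyset$ with the following properties.

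1. $O_1$ is the whole vertex set, and $O_i$ is determined by $\theta_1,\ldots,\theta_{i-1}$.
2. Every independent set has measure at most $1/(n\tau)$, and each $O_i\setminus O_{i+1}$ is a union of $\tau$ independent sets.
3. Suppose that in round $i=1,\ldots,n$ a player is told $\theta_1,\ldots,\theta_{i-1}$ and chooses $\tau$ independent subsets of $O_i$. Then the union of all chosen sets has expected measure at most $\rho_n+\delta$. $\diamond$

Randomly shrinking sets go back to the upper bound for online matching in [13]. Kapralov, Post and Vondrák [14] combined them with hard coverage instances to show that polynomial-time online welfare maximization cannot beat $1/2$ unless NP $=$ RP. Our round-by-round accounting follows theirs. Here, however, the player has unlimited computation, knows the graph in advance, and may use any of its independent sets. To control these sets we use the fact that few coordinates can matter to an independent set in a graph power, an idea from [15].

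**Theorem 2.** For all $D,T\ge1$ and $\delta>0$ there is an interference graph with the following property. For every growth function $g$ there is an input chain, with $c_l(k)\in\{0,1\}$ and all lifetimes equal to $D$, under which

- some causal policy has delivery ratio at least $1-\delta$ at every link, and
- every counter policy with growth $g$ has delivery ratio at most $\rho_D+\delta$ at some link. $\diamond$

When deadlines are long and heterogeneous, interference from short-lived packets can take the place of fading.

**Theorem 3.** For all $T\ge1$ and $n\ge2$ there is an interference graph with the following property. For every $\delta>0$ and every growth function $g$ there is an input chain, with $c_l(k)\equiv1$ and lifetimes at most $n^n$, under which

- some causal policy has delivery ratio at least $1-\delta$ at every link, and
- every counter policy with growth $g$ has delivery ratio at most $1/2+2/n$ at some link. $\diamond$

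**Corollary 3.** For all $D,T\ge1$,

$$\gamma^*(D,T)=\frac{D+1}{2D}.$$

If inputs are restricted to $c_l(k)\equiv1$, the corresponding value is at least $\rho_D$ and at most $1/2+O(\log\log D/\log D)$ as $D\to\infty$. $\diamond$

## VI. Unknown Channel State

Suppose now that the input of a frame specifies only the law of the channel in that frame, for example the success probability of each link. Given the path of $Z$, the channel outcomes of different frames are independent and have these laws. Acknowledgments arrive either after each slot or at the end of the frame. For $T=1$ this includes the model of [8].

A schedule is now a deterministic rule that maps the acknowledgments received so far in the frame to the next transmissions of live or elastic packets. If a packet called for by the rule is not in the buffer, a dummy is sent and acknowledged in its place. There are finitely many rules. We represent a rule by a vector $s$, where $s_j$ is the probability that packet $j$ or its dummy gets through during the frame, and $s_{el}$ is the expected number of elastic successes. The scheduler solves (4) with this $\mathcal S(k)$ and draws a rule. The quantities $I_{il}$ and $I_{el}$ count realized successes.

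Theorem 1 and Corollary 1 remain true, with two changes to the proofs.

First, run the reference policy of Lemma 1 on an independent copy of the channel outcomes. Let $s^\circ_j(k)$ indicate that it delivers $j$ for the first time in frame $k$, and let $s^\circ_{el}(k)$ count its elastic successes. Given $Z$, the past of both policies and the reference's current rule, the mean of $s^\circ(k)$ is dominated by a vector in $\mathcal S(k)$. The coefficients of $s$ in (6) below are nonnegative. Hence (6) holds in expectation for $s=s^\circ(k)$, which is all the proof needs. Conditioning on the reference's outcomes does not change the algorithm's delivery probabilities, so (8) is unaffected.

Second, include the rule and its outcomes in the state $\xi(k)$ of Appendix B. The prescribed law of the outcomes adds linear constraints on $\pi$, and the rest of that argument is the same.

Deterministic channel laws give back the known channel case. The upper bounds of Section V therefore apply, and the optimal worst-case ratio is again $\rho_D$.

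## VII. Conclusions

For Markov inputs and lifetimes of at most $D$ frames, the best efficiency that counter policies can guarantee on all interference graphs is $(D+1)/(2D)$. A quadratic form of max-weight attains it within the same framework that handles elastic flows. The optimality of deficits in the frame model is thus special to $D=1$: a quarter of the guarantee is lost as soon as packets can survive one frame boundary.

The upper bounds use large graphs and inputs with long memory. They do not determine the best ratio for i.i.d. inputs, or for restricted classes such as geometric or collocated networks. For reliable channels we have determined only the limit as $D\to\infty$.

## Appendix A: Proof of Lemma 1

For a pending packet $j$, let $f_j(k)=\phi'_{m_j(k)}(y_j(k))$. Thus $f_j=1$ if $m_j=1$, and $f_j=\rho_{m_j-1}(1-y_j)$ otherwise. In both cases $0\le f_j\le1$. We omit the frame index where it is clear.

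The first-order optimality condition for (4) is

$$\sum_{j\text{ pending}}W_{l(j)}f_j\,(s_j-y_j)+\sum_lq_l\,(s_{el}-y_{el})\le0\qquad\text{for all }s\in\mathcal S(k).\tag{6}$$

Define the *credit* of packet $j$ in frame $k$ as

$$\psi_j(k)=y_j(1-f_j)+f_js_j^\circ(k)\in[0,1]$$

if $j$ is pending under the algorithm, and as zero otherwise. Taking $s=s^\circ(k)$ in (6) and rearranging gives

$$\sum_{j\text{ pending}}W_{l(j)}y_j+\sum_lq_ly_{el}\ \ge\ \sum_jW_{l(j)}\psi_j(k)+\sum_lq_lI^\circ_{el}(k).\tag{7}$$

The left side has the same expectation as $\sum_l[W_lI_{il}+q_lI_{el}]$.

Let $\mathcal G_k$ be generated by the whole path of $Z$, the whole reference schedule, and the algorithm's coins before frame $k$. Suppose that $j$ is pending in frame $k$ with $m$ frames left, and that the reference sends it in frame $k^\circ\ge k$. We claim that

$$E\Big[\sum_{t=k}^{k^\circ}\psi_j(t)\ \Big|\ \mathcal G_k\Big]\ge\rho_m.\tag{8}$$

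We use induction on $m$. If $m=1$, then $k^\circ=k$ and $\psi_j(k)=1=\rho_1$. Let $m\ge2$. If $k^\circ=k$, the credit is $y_j(1-f_j)+f_j$. If $k^\circ>k$, the packet receives $y_j(1-f_j)$ now and stays pending with probability $1-y_j$. By induction, its expected later credit is at least $(1-y_j)\rho_{m-1}=f_j$. In both cases the expected total is at least

$$y_j(1-f_j)+f_j=y_j+\rho_{m-1}(1-y_j)^2,$$

and (5) proves the claim.

Let $b\ge1$ bound the change of any $d_l$ or $q_l$ in one frame. It can be chosen independently of $\epsilon$. Consider a packet of link $l$ that arrives in frame $r$ and is sent by the reference in frame $k^\circ\le K$. The weight $W_l(r)$ is nonnegative and $\mathcal G_r$-measurable, and $W_l$ changes by at most $bD$ while the packet is live. By (8),

$$E\Big[\sum_{t=r}^{k^\circ}W_l(t)\psi_j(t)\ \Big|\ \mathcal G_r\Big]\ \ge\ \rho_{D_l}W_l(r)-bD^2\ \ge\ \rho_{D_l}E[W_l(k^\circ)\mid\mathcal G_r]-2bD^2.$$

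All other credits are nonnegative, and at most $a_{max}|\mathcal L|K$ packets arrive in $K$ frames. Summing (7) over $k\le K$ proves the lemma with $B_1=2bD^2a_{max}|\mathcal L|$. $\blacksquare$

## Appendix B: Proofs of Theorem 1 and Corollary 2

We first replace an arbitrary causal policy by finitely many Markov reference schedules, using the standard method of state-action frequencies [17].

Let $\mu\in\mathcal C$ and take a causal policy that attains it. Let $\xi(k)$ consist of $Z(k)$, the *buffer* of this policy, and its schedule in frame $k$. The buffer lists the live packets with their links, remaining lifetimes and pending status. We may assume that the policy sends only pending packets. Then $\xi(k)$ ranges over a finite set, and the next buffer is determined by $\xi(k)$ and $Z(k+1)$.

Let $\pi$ be a limit point of the averages of the laws of $\xi(1),\ldots,\xi(K)$. Its mean service vector is at least $\mu$. By causality it is also *balanced*: if we draw $\xi$ from $\pi$, advance $Z$ by one step and update the buffer, we obtain the marginal of $\pi$ on $Z$ and the buffer.

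Every balanced distribution is stationary for a Markov chain on its support. This chain advances $Z$, updates the buffer, and draws the schedule from its conditional law under that distribution. The balanced distributions form a polytope. Decompose each of its vertices into the closed irreducible classes of the corresponding chain. We obtain a finite family of irreducible chains $\xi^r$, with mean service vectors $\mu^r$, such that every $\mu\in\mathcal C$ is dominated by a convex combination of the $\mu^r$.

Each class contains every value of $Z$, because $Z$ is irreducible. We can therefore run $\xi^r$ along the actual input, with its own coins. Its initial buffer may hold packets that never arrived, but these are gone after $D$ frames. Idling for $D$ frames and then following $\xi^r$ is thus a reference schedule.

**Fact 1.** Let $\xi(k)$ be a finite irreducible Markov chain with respect to some filtration, and let $F$ be a function of its state with stationary mean $\bar F$. There is a constant $B_F$ such that every adapted process $u(k)$, with $u(1)$ deterministic and increments bounded by $b$, satisfies

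$$\Big|E\sum_{k\le K}u(k)\big(F(\xi(k))-\bar F\big)\Big|\le B_F\,(|u(1)|+bK).\quad\diamond$$

*Proof.* Let $P$ be the transition matrix, and let $\hat F$ solve the Poisson equation $F-\bar F=\hat F-P\hat F$. The expectation equals $E\sum_{k\le K}u(k)[\hat F(\xi(k))-\hat F(\xi(k+1))]$. Summation by parts bounds its absolute value by $2\|\hat F\|_\infty(|u(1)|+bK)$. $\blacksquare$

*Proof of Theorem 1.* Let $(\mu,x)$ be feasible. In this proof, $O(K)$ denotes a quantity bounded by $BK+B'$, where neither constant depends on $K$ or $(\mu,x)$, and only $B'$ may depend on $\epsilon$. Sums run over $k\le K$ and $l\in\mathcal L$.

Apply Lemma 1 to each reference $\xi^r$. Then apply Fact 1 with $u=W_l$ and with $u=q_l$, using the filtration generated by $\xi^r(1),\ldots,\xi^r(k)$ and the algorithm's coins before frame $k$. Since $W_l,q_l\ge0$, a convex combination over $r$ gives

$$E\sum\big[W_lI_{il}+q_lI_{el}\big]\ \ge\ E\sum\big[\rho_{D_l}W_l\mu_{il}+q_l\mu_{el}\big]-O(K).\tag{9}$$

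Fact 1 also gives $E\sum d_l(1-p_l)a_l(k)\le E\sum d_l(1-p_l)\lambda_l+O(K)$.

Let $V(k)=\frac12\sum_l[d_l(k)^2+q_l(k)^2]$. Arrivals and service are bounded, so squaring the update equations and summing yields

$$0\le EV(K+1)\le E\sum\big[d_l\big(\lambda_l(1-p_l)-I_{il}\big)+q_l(\tilde x_l-I_{el})\big]+O(K).$$

By (3), $q_l\tilde x_l\le q_lx_l+[U_l(\tilde x_l)-U_l(x_l)]/\epsilon$. Substituting this, the identity $d_l=W_l-w_l/\epsilon$, and (9), we obtain

$$\begin{aligned}&E\sum\Big[d_l\big(\rho_{D_l}\mu_{il}-\lambda_l(1-p_l)\big)+q_l(\mu_{el}-x_l)\Big]\\&\qquad\le\ \frac1\epsilon E\sum\Big[U_l(\tilde x_l)+w_lI_{il}-U_l(x_l)-w_l\rho_{D_l}\mu_{il}\Big]+O(K).\end{aligned}\tag{10}$$

Every term on the left is nonnegative. Dividing by $K$, letting $K\to\infty$ and taking the supremum over feasible points proves (a). The summands on the right are bounded above uniformly in $\epsilon$. Keeping a single link's term on the left therefore proves (c) and the deficit bound in (b).

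It remains to verify (1). Since $d_l(1)=0$ and the increments are at most $b$, we have $\sum_{k\le K}d_l(k)\ge d_l(K)^2/(2b)$. Hence $Ed_l(K)=O(\sqrt K)$ for fixed $\epsilon$. Now (1) follows from

$$\sum_{k\le K}I_{il}(k)\ge\sum_{k\le K}\tilde a_{il}(k)-d_l(K+1).\qquad\blacksquare$$

*Proof of Corollary 2.* For $y\in\mathcal S(k)_{\mathcal{CH}}$, let $\mathrm{gap}(y)$ be the maximum over $s$ of the left side of (6), with $f_j$ evaluated at $y$. Let $G(y)$ be the left side of (7), and let $G^*$ be its maximum.

Each iteration of the Frank–Wolfe method for (4) is one max-weight computation. Its iterates are explicit convex combinations of schedules. By [12, Theorem 2], one of the first $R\ge2$ iterates has gap at most $27C_f/(4(R+2))$, where $C_f$ is the curvature constant. For our quadratic objective,

$$C_f\le\max_{y,y'\in\mathcal S(k)_{\mathcal{CH}}}\sum_{j\text{ pending}}W_{l(j)}(y_j-y'_j)^2\le2G^*.$$

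With $R\ge28(1+1/\delta)$ we therefore find an iterate with $\mathrm{gap}(y)\le\delta G^*/(2(1+\delta))$.

Let $s$ be a schedule with $G(s)=G^*$. By (5), $y_j(1-f_j)+f_j\ge1/2$. Hence

$$G(y)+\mathrm{gap}(y)\ \ge\ \sum_{j\text{ pending}}W_{l(j)}\big[y_j(1-f_j)+f_js_j\big]+\sum_lq_ls_{el}\ \ge\ \frac{G^*}2.$$

It follows that $\mathrm{gap}(y)\le\delta G(y)$, so (7) holds with its left side multiplied by $1+\delta$. The proof of (8) did not use the optimality of $y$. Thus (9) holds with $\mu/(1+\delta)$ in place of $\mu$, and the rest is unchanged. $\blacksquare$

## Appendix C: Proof of Lemma 2

Fix an integer $R\ge1/\delta$ and a large integer $Q$. The input runs in cycles. In each cycle, draw a word $\mathbf e=(e_1,\ldots,e_Q)$ of independent realizations of the episode, and play the whole word $R$ times. Different cycles use independent words. The current word and the position in the cycle form a finite irreducible Markov chain.

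A causal policy can record the word during the first pass. By (E2), it can then deliver every packet in the other $R-1$ passes. Its delivery ratio is at least $1-1/R$ at every link with arrivals.

Now take a counter policy with growth $g$, and fix a cycle and a pass. Let $M_0$ be the state at the start of the cycle and $M'$ the state at the start of the pass. Let $M'_t$ be the state at the start of episode $t$ of that pass. Write $\mathsf I$ for mutual information in nats.

The state $M_0$ is independent of $\mathbf e$. Given $M_0$, the state $M'$ takes at most $g(RQH)$ values. Hence

$$\mathsf I(\mathbf e;M')\le\mathsf I(\mathbf e;M_0,M')=\mathsf I(\mathbf e;M'\mid M_0)\le\log g(RQH).$$

The state $M'_t$ is generated from $M'$, $e_1,\ldots,e_{t-1}$ and fresh coins. Data processing, the independence of the $e_t$ and the chain rule give

$$\sum_{t=1}^Q\mathsf I(e_t;M'_t)\le\sum_{t=1}^Q\mathsf I(e_t;M'\mid e_1,\ldots,e_{t-1})=\mathsf I(\mathbf e;M')\le\log g(RQH).$$

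By (E1), the conditional expected weight delivered in episode $t$ is a function of $(M'_t,e_t)$ with values in $[0,1]$. For each fixed starting state the policy is causal. By (E3), this function therefore has mean at most $\gamma$ under the product of the two marginal laws. Pinsker's inequality bounds its true mean by $\gamma+\sqrt{\mathsf I(e_t;M'_t)/2}$. By concavity, the expected weight delivered per episode of the pass is at most

$$\gamma+\sqrt{\frac{\log g(RQH)}{2Q}}.$$

Since $R$ and $H$ are fixed and $\log g(t)=o(t)$, this is at most $\gamma+\delta$ for large $Q$.

The bound holds for every pass of every cycle, and $\sum_l\alpha_l\lambda_l=1/H$ by (E1). Therefore

$$\limsup_{K\to\infty}\frac1K E\sum_{k\le K}\sum_l\alpha_lI_{il}(k)\le(\gamma+\delta)\sum_l\alpha_l\lambda_l.$$

Some link with $\alpha_l\lambda_l>0$ must then have delivery ratio at most $\gamma+\delta$. $\blacksquare$

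## Appendix D: Proof of Lemma 3

We describe the graph, prove two auxiliary lemmas, and then analyze the game.

Fix a large integer $N$, and let $X_0$ be the graph with no vertices. For $m=1,\ldots,n$, define two graphs.

- $Y_m$ is obtained from $X_{m-1}$ by adding $\tau$ vertices, called *stars*. Each star is adjacent to every other vertex of $Y_m$.
- $X_m$ has vertex set $Y_m^N$. Two vectors are adjacent if they are adjacent in *every* coordinate.

Each graph carries a *random clique*, which is an exchangeable list of $m\tau$ pairwise adjacent vertices. In $Y_m$ it consists of the stars and the random clique of $X_{m-1}$, in uniformly random order. In any power of $Y_m$ it is formed coordinatewise from independent copies.

Let $\eta_m$ and $\nu_m=\eta_m^{\otimes N}$ be the laws of one member of the random clique in $Y_m$ and $X_m$, respectively. Thus $\eta_m$ gives mass $1/(m\tau)$ to each star and equals $(1-1/m)\nu_{m-1}$ on $X_{m-1}$.

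The graph of Lemma 3 is $X_n$, with $\nu=\nu_n$. Let the $\theta_i$ be independent and uniform on $\{1,\ldots,N\}$, and put $m_i=n-i+1$. For a vertex $v$, set $v^{(1)}=v$. If $v^{(i)}\in X_{m_i}$ is defined and its coordinate $\theta_i$ is not a star, let $v^{(i+1)}\in X_{m_i-1}$ be that coordinate. Let $O_i$ be the set of vertices for which $v^{(i)}$ is defined, and let $A_i=O_i\setminus O_{i+1}$. Then property 1 holds, and

$$\nu(O_i)=\frac{m_i}n,\qquad\nu(A_i)=\frac1n.$$

An independent set contains at most one member of the random clique, so its measure is at most $1/(n\tau)$. If $v,v'\in A_i$ are adjacent, then so are $v^{(i)}$ and $v'^{(i)}$, and these have different stars in coordinate $\theta_i$. Splitting $A_i$ according to that star gives $\tau$ independent sets. This proves property 2.

The first auxiliary lemma says that the adjacency constraint in a random coordinate has little effect on a set chosen before that coordinate is known. Let $\omega_m$ be the joint law of two distinct members of the random clique of $Y_m$.

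**Lemma 4.** Let $m\ge3$ and $F,F':Y_m^N\to[0,1]$. Let $J=E[F(v)F'(v')]$, where the coordinate pairs $(v_\theta,v'_\theta)$ are independent with law $\omega_m$. Let $J_\theta$ be the largest value of this expectation when the law of pair $\theta$ is replaced by any law whose marginals are both $\eta_m$. Then

$$\sum_{\theta=1}^N(J_\theta-J)\le2m\tau.\quad\diamond$$

*Proof.* Put $r=m\tau\ge3$, and consider the conditional expectation operator of $\omega_m$ on $L^2(\eta_m)$. The mean-zero functions split into two orthogonal invariant subspaces.

- A mean-zero function that is constant on $X_{m-1}$ sums to zero over every realization of the random clique. The operator multiplies it by $-1/(r-1)$.
- On mean-zero functions that vanish on the stars, the operator acts as $(r-\tau-1)/(r-1)$ times the corresponding operator for $X_{m-1}$, which is a contraction.

Its norm on mean-zero functions is therefore at most $\kappa=1-1/(r-1)$, whatever the value of $N$.

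Take the orthogonal (Efron–Stein) decomposition $F=\sum_\sigma F_\sigma$ over subsets $\sigma\subseteq\{1,\ldots,N\}$ [16, Ch. 8]. Here $F_\sigma$ depends only on the coordinates in $\sigma$ and has mean zero in each of them, and $\sum_\sigma\|F_\sigma\|_2^2\le1$. Decompose $F'$ in the same way.

Under both the original and the modified law, $E[F_\sigma(v)F'_{\sigma'}(v')]=0$ for $\sigma\ne\sigma'$. To see this, integrate over a coordinate pair that belongs to only one of the two sets. A term with $\sigma=\sigma'$ and $\theta\notin\sigma$ is the same under both laws. A term with $\theta\in\sigma$ has absolute value at most $\kappa^{|\sigma|-1}\|F_\sigma\|_2\|F'_\sigma\|_2$ under either law, because operator norms multiply under tensor products. Therefore

$$\sum_\theta(J_\theta-J)\le2\sum_{\sigma\ne\emptyset}|\sigma|\,\kappa^{|\sigma|-1}\|F_\sigma\|_2\|F'_\sigma\|_2\le\frac2{1-\kappa}\le2r.$$

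The middle inequality uses $t\kappa^{t-1}\le1+\kappa+\cdots+\kappa^{t-1}$ and Cauchy–Schwarz. $\blacksquare$

The second lemma concerns the grids $\Gamma_j=\prod_{h=1}^j\{1,\ldots,m_h\tau\}$. A subset of $\Gamma_j$ is *intersecting* if any two of its points agree in some coordinate. It is a *diagonal* if any two distinct points differ in every coordinate.

**Lemma 5.** Let $1\le i<n$, and suppose that $\tau$ intersecting subsets of $\Gamma_j$ are given for each $j\le i$. Call a point *free* if none of its prefixes, including the point itself, belongs to a given set. Then at least a fraction $(n-i)/n$ of $\Gamma_i$ is free. $\diamond$

*Proof.* We prove the following by induction on $j\le i$. There is a nonnegative combination of indicators of diagonals of size $(n-j)\tau$ that is bounded by the indicator of the free points of $\Gamma_j$, and whose average over $\Gamma_j$ is at least $(n-j)/n$.

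An intersecting subset of $\Gamma_1$ has at most one point. So $\Gamma_1$ contains $(n-1)\tau$ free points, and they form a diagonal.

Let $j\ge2$ and $r=m_j\tau$. Take a diagonal $\Delta$ that appears in the combination for $j-1$. It consists of $r$ free points. View $\Delta\times\{1,\ldots,r\}\subseteq\Gamma_j$ as an $r\times r$ array. Two entries in different rows and different columns differ in every coordinate. Hence any two entries of an intersecting set share a row or a column, which forces all its entries into a single row or a single column.

Deleting at most $\tau$ rows and columns in total therefore leaves a subarray of free points. Both its sides are at least $r-\tau$, and it has at least $r(r-\tau)$ entries. Choose $r-\tau$ of its entries in distinct rows and columns, uniformly at random. They form a diagonal, and every entry is equally likely to be chosen. So the indicator of the subarray is a nonnegative combination of indicators of diagonals of size $r-\tau=(n-j)\tau$.

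Replace each $\Delta$ in the combination by its subarray. The new function is at most one and is supported on free points. Its average is at least $(r-\tau)/r=(n-j)/(n-j+1)$ times the old average. This completes the induction. $\blacksquare$

*Proof of property 3.* By conditioning on the player's coins, we may assume that the player is deterministic. Let $P_i$ be the union of the sets chosen in rounds $1,\ldots,i$. It is determined by $\theta_1,\ldots,\theta_{i-1}$. Vertices of $A_i$ cannot be chosen after round $i$, so

$$\nu(P_n)=\frac1n\sum_{i=1}^n\nu(P_i\mid A_i).\tag{11}$$

*Step 1: $A_i$ is a typical part of $O_i$.* Fix $\theta_1,\ldots,\theta_{i-1}$. Under $\nu(\cdot\mid O_i)$, the $N$ coordinates of $v^{(i)}$ are independent, and each is a star with probability $1/m_i$. Let $\chi(v)$ be $m_i/N$ times the number of stars among them. It has mean one and variance $(m_i-1)/N$. The average of $\nu(P_i\mid A_i)$ over $\theta_i$ is the expectation of $1_{P_i}\chi$ under $\nu(\cdot\mid O_i)$. Hence

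$$E\,\nu(P_i\mid A_i)\le E\,\nu(P_i\mid O_i)+\sqrt{n/N}.\tag{12}$$

We will show that

$$E\,\nu(P_i\mid O_i)\le\frac in+O(1/N),\tag{13}$$

where the constant depends only on $n$ and $\tau$. This is trivial for $i=n$, so let $i<n$.

*Step 2: a random grid in $O_i$.* A vertex $v\in O_i$ corresponds bijectively to a tuple $(z_1,\ldots,z_i)$. For $j<i$, the component $z_j\in Y_{m_j}^{N-1}$ lists the coordinates of $v^{(j)}$ other than $\theta_j$. The last component is $z_i=v^{(i)}\in Y_{m_i}^N$. Under $\nu(\cdot\mid O_i)$ the components are independent, and the coordinates of $z_j$ are independent with law $\eta_{m_j}$.

For each $j\le i$, draw a random clique $z_j(1),\ldots,z_j(m_j\tau)$ in the corresponding power of $Y_{m_j}$. Draw these cliques independently of each other and of the $\theta$'s. For $u\in\Gamma_i$, let

$$v(u)=(z_1(u_1),\ldots,z_i(u_i))\in O_i.$$

Given the $\theta$'s, each $v(u)$ has law $\nu(\cdot\mid O_i)$. So the left side of (13) is the expected fraction of points $u\in\Gamma_i$ with $v(u)\in P_i$.

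*Step 3: the chosen sets are intersecting on the grid.* Let $S$ be one of the $\tau$ sets chosen in round $j\le i$. Let $u,u'\in\Gamma_i$ differ in each of their first $j$ coordinates. We claim that

$$Pr\big(v(u)\in S\text{ and }v(u')\in S\big)\le\frac{3n\tau}N.\tag{14}$$

If $j=i$, the two vertices are adjacent and the probability is zero.

Let $j<i$, so that $m_j\ge3$. Condition on $\theta_1,\ldots,\theta_{j-1}$, which fixes $S$, and on the first $j-1$ cliques. Vertices of $O_j$ are described by tuples $(z_1,\ldots,z_{j-1},v^{(j)})$. Define a function on $Y_{m_j}^N$ by

$$F(\cdot)=1_S\big(z_1(u_1),\ldots,z_{j-1}(u_{j-1}),\ \cdot\ \big),$$

and define $F'$ in the same way from $u'$. Adjacent arguments of $F$ and $F'$ describe adjacent vertices. Since $S$ is independent, $J=0$ in Lemma 4.

Now condition also on $\theta_j,\ldots,\theta_{i-1}$, and consider the vectors $v(u)^{(j)}$ and $v(u')^{(j)}$. Their coordinate pairs are independent. All pairs except pair $\theta_j$ have law $\omega_{m_j}$. Pair $\theta_j$ has some law whose marginals are both $\nu_{m_j-1}$. Mix this law, with weight $1-1/m_j$, with the law of two copies of one uniformly chosen star. Both marginals of the mixture are $\eta_{m_j}$. Since $F,F'\ge0$, the conditional probability of the event in (14) is at most

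$$\frac{J_{\theta_j}}{1-1/m_j}\le\frac32J_{\theta_j}.$$

The functions $F$ and $F'$ do not depend on $\theta_j,\ldots,\theta_{i-1}$. Averaging over these variables and applying Lemma 4 proves (14).

The number of choices of $j$, $S$, $u$ and $u'$ does not depend on $N$. So with probability $1-O(1/N)$, none of the events in (14) occurs. In that case, for every set $S$ of round $j$, the projection of $\{u:v(u)\in S\}$ onto $\Gamma_j$ is intersecting. Lemma 5, applied to these projections, shows that at most a fraction $i/n$ of the points $u$ have $v(u)\in P_i$. This proves (13).

Combining (11)–(13),

$$E\,\nu(P_n)\le\frac1n\sum_{i=1}^n\frac in+O(N^{-1/2})=\rho_n+O(N^{-1/2}).$$

Taking $N$ large completes the proof. $\blacksquare$

## Appendix E: Proofs of Theorems 2 and 3 and Corollary 3

*Proof of Theorem 2.* Use the graph of Lemma 3 with $n=D$, $\tau=T$ and tolerance $\delta/2$. Its vertices are the links, and their weights are given by $\nu$.

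The episode lasts $D$ frames. In the first frame, every link receives one packet with lifetime $D$. In frame $i$, we set $c_l=1$ for $l\in O_i$ and $c_l=0$ otherwise.

Condition (E1) is clear. Serving $O_i\setminus O_{i+1}$ in frame $i$ delivers every packet, which gives (E2). The input through frame $i$ is determined by $\theta_1,\ldots,\theta_{i-1}$, so the deliveries of a causal policy are a legal play of the game. The episode therefore has value $\rho_D+\delta/2$. Now apply Lemma 2 with tolerance $\delta/2$. $\blacksquare$

*Proof of Theorem 3.* All channels are identically one. For $h=0,\ldots,n$ we construct a network $G_h$ and a random input lasting $n^h$ frames. The network $G_0$ has no links.

For $h\ge1$, the network $G_h$ contains one copy of the graph of Lemma 3, with $n$ rounds, $\tau=n^{h-1}T$ and tolerance $1/(4n)$. We call this copy a *block of level $h$*. For each round $i$ and each value of $(\theta_1,\ldots,\theta_{i-1})$, the network also contains a separate copy of $G_{h-1}$. Every link of that copy interferes with exactly those links of the level-$h$ block that lie outside the corresponding $O_i$. No other edges are added.

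To generate the input, draw $\theta_1,\ldots,\theta_n$. In the first frame, give each link of the level-$h$ block one packet with lifetime $n^h$. Divide the $n^h$ frames into $n$ rounds of $\tau$ slots each. During round $i$, run an independent input of $G_{h-1}$ on the copy indexed by $(i,\theta_1,\ldots,\theta_{i-1})$.

All packets can be delivered, by induction on $h$. In round $i$, serve the $\tau$ independent sets that make up $O_i\setminus O_{i+1}$, one per slot. At the same time, run a lossless schedule in the active copy of $G_{h-1}$. Links of $O_i$ do not interfere with that copy. This proves (E2).

We use the network $G_n$. Give link $v$ of a level-$h$ block the weight $n^hT\,\nu(v)$. In each slot exactly one block of each level is active. The packets of each level have total weight $n^nT$, so all packets together weigh $n\cdot n^nT$. By property 2 of Lemma 3, an independent set inside a single block weighs at most one.

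Consider any causal policy. Call a delivery *regular* if its link belongs to the set $O_i$ for the current round of its block, and *irregular* otherwise.

A link making an irregular delivery interferes with every link of every active block of a lower level. All irregular deliveries in a slot therefore come from one block, and they weigh at most one. Over the $n^nT$ slots, they account for at most a fraction $1/n$ of the total weight.

For regular deliveries, regard the input as generated by independent vectors $\theta$, one for each level $h$ and each of the consecutive intervals of $n^h$ frames. Fix one level and interval, and condition on all the other vectors. This fixes which block is active there. The input through round $i$ of that block depends on its own vector only through $\theta_1,\ldots,\theta_{i-1}$. Its regular deliveries are thus a legal play of the game in Lemma 3. In expectation they carry at most a fraction $\rho_n+1/(4n)$ of the block's weight.

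After normalizing the weights, we have an episode of value

$$\rho_n+\frac1{4n}+\frac1n=\frac12+\frac7{4n}.$$

Lemma 2 with tolerance $\min\{\delta,1/(4n)\}$ completes the proof. $\blacksquare$

*Proof of Corollary 3.* The lower bounds follow from Corollary 1.

Suppose that a counter algorithm achieves ratio $\gamma$ on the graph of Theorem 2, and that $\rho_D+\delta<\min\{1,\gamma(1-\delta)\}$. Give all links the same value of $1-p_l$, strictly between these two numbers. Let $g$ be a growth function of the resulting policy, and take the chain supplied by Theorem 2. The vector with $\mu_{il}=(1-\delta)\lambda_l$ and $\mu_{el}=0$ belongs to $\mathcal C$, so the policy must meet (1) at every link. This contradicts Theorem 2. For $D\ge2$, letting $\delta\to0$ gives $\gamma^*(D,T)\le\rho_D$. For $D=1$ we only need that a ratio above one is impossible. This is clear on a single link with $c_l\equiv1$ that receives $2T$ packets in every frame.

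For reliable channels and large $D$, apply the same argument to Theorem 3 with the largest $n$ such that $n^n\le D$. This $n$ is of order $\log D/\log\log D$. $\blacksquare$
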